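# The Limits of Greedy Screening: A Sharp Working-Set Threshold for Δ-Greedy Coordinate Descent on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the working set, that is, the set of coordinates ever selected, of the Δ-greedy coordinate descent method of Fang, Fan, Sun and Friedlander. We consider smooth, strongly convex losses with a 1-norm penalty. Let τ be the sparsity of the solution and κ the coordinatewise condition number. As τ and κ grow, the worst case has a sharp transition at $\Delta=1/(\tau\kappa^2)$. Below it, the largest possible working set has size $(4+o(1))\kappa\tau$, regardless of the dimension and the complementarity margin, and LASSO problems attain this size. Above it, the method can select every coordinate in arbitrarily high dimension. The examples for this second regime are not quadratic, and their penalty and margin shrink with the dimension. We also show that the totally corrective limit of the method stops after fewer than $4\kappa\tau$ steps. For noiseless orthogonal matching pursuit, this removes the logarithm from Zhang's bound, and the constant 4 cannot be lowered.

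## 1 Introduction

Greedy coordinate descent (GCD), started at zero, often solves a sparse problem after touching only a few variables. Fang et al. (2020) analyzed this screening effect by bounding the size of the working set. They also introduced the Δ-GS-s rule, which admits a new coordinate only if its score exceeds every score in the working set by a factor $\Delta^{-1/2}$.

Their analysis leaves two matters open. First, their working-set bound for GCD depends on the margins by which the zero coordinates satisfy the optimality conditions, and they ask for a tighter bound. Second, they prove that under nondegeneracy the working set $W_\Delta$ tends to that of the totally corrective greedy algorithm as $\Delta\to0$. They do not bound this limit or say how small Δ must be.

We determine how far these results can be improved using only the sparsity τ and the condition number κ of a strongly convex problem. For large τ and κ, such a bound on $|W_\Delta|$ exists when $\Delta\tau\kappa^2$ stays below 1 by a fixed amount, and its best value is asymptotically $4\kappa\tau$. When $\Delta\tau\kappa^2$ stays above 1 by a fixed amount, no such bound exists over general smooth losses.

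## 2 Related Work

### 2.1 Greedy coordinate descent

Nutini et al. (2015) and Karimireddy et al. (2019) prove linear rates for the Gauss-Southwell rule and its composite variants. Active-set complexity bounds (Nutini et al., 2019) depend on a positive margin, as does the working-set bound of Fang et al. (2020). Zhao et al. (2018) control the sparsity of a pathwise coordinate method using warm starts and statistical assumptions. We know of no earlier bound on $|W_\Delta|$ in terms of τ and κ alone.

### 2.2 Totally corrective methods

For least squares, the totally corrective algorithm is orthogonal matching pursuit (OMP; Pati et al., 1993). For general strongly convex losses, Shalev-Shwartz et al. (2010) obtain accuracy ε with $O(\kappa\tau\log(1/\varepsilon))$ coordinates. Zhang (2011) removes the dependence on ε. His iteration count is $4\kappa\tau\ln(20\rho_+/\mu)$, where $\rho_+$ is the smoothness constant on τ-sparse vectors and μ is a restricted strong convexity constant; see also Cohen et al. (2017). Somani et al. (2018) give a lower bound of order $\kappa\tau$, which leaves a logarithmic gap. Axiotis and Sviridenko (2022) reach sparsity $O(\kappa\tau)$ with a different, adaptively regularized algorithm.

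We close the gap for exactly sparse minimizers, including the leading constant. Unlike Zhang and Somani et al., we do not treat approximately sparse minimizers.

### 2.3 Proof techniques

Our potential function refines the recursion for the reciprocal error in DeVore and Temlyakov (1996). Our LASSO example prescribes a trajectory and then builds a design that produces it, as Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023) do for matching pursuit. Huber functions are a standard source of worst cases for first-order methods (Drori and Teboulle, 2014).

## 3 Problem statement

We minimize $F=f+g$ over $\mathbb R^d$ under the following assumptions.

- The function $f$ is differentiable and μ-strongly convex in the 2-norm, which we write $\|\cdot\|$.
- Each partial derivative $\nabla_if$ is $L_i$-Lipschitz in $x_i$, with $L_i\le L$. We put $\kappa=L/\mu$.
- Either $g=\lambda\|\cdot\|_1$ with $\lambda\ge0$, or $g$ is the indicator of the nonnegative orthant.

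Let $x^*$ be the minimizer, $F^*=F(x^*)$, $S=\operatorname{supp}(x^*)$ and $\tau=|S|\ge1$. For the 1-norm penalty, the *margin* of $i\notin S$ is $\delta_i=\lambda-|\nabla_if(x^*)|$. The *score* of coordinate $i$ is
$$Q_i(x)=\min_{s\in\partial g_i(x_i)}|\nabla_if(x)+s|.$$

**Algorithm 1 (Δ-GCD; Fang et al., 2020).** Fix $\Delta\in(0,1]$, and set $x^0=0$ and $W_0=\emptyset$. At iteration $t$, stop if all scores vanish. Otherwise:

1. If $\Delta\max_{i\in[d]}Q_i^2\ge\max_{i\in W_t}Q_i^2$, select a coordinate of largest score in $[d]$. If not, select one of largest score in $W_t$. The maximum over an empty set is 0.
2. Take a proximal gradient step with step size $1/L_i$ in the selected coordinate $i$. If the step reverses the sign of $x_i$, set $x_i$ to zero.
3. Set $W_{t+1}=W_t\cup\{i\}$.

The choice $\Delta=1$ is ordinary GCD. The *totally corrective algorithm* instead adds a coordinate of largest score and then minimizes $F$ over all vectors supported on $W_{t+1}$. We denote the final working sets by $W_\Delta$ and $W^\sharp$. All results hold for every way of breaking ties.

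**Definition 1.** An iteration is an *expansion* if it selects a coordinate outside $W_t$. A coordinate outside $S$ is a *decoy*.

### 3.1 What sparsity and conditioning can guarantee

Let $\mathcal W(\Delta,\tau,\kappa)$ be the supremum of $|W_\Delta|$ over all dimensions and all problems with sparsity τ and $L/\mu\le\kappa$. The following summary is a consequence of Theorems 4, 5 and 7.

**Theorem Sketch 2.** *Fix $\varepsilon\in(0,1)$. As $\min\{\tau,\kappa\}\to\infty$,*
$$\mathcal W(\Delta,\tau,\kappa)=\begin{cases}(4+o(1))\,\kappa\tau&\text{if }\ \Delta\tau\kappa^2\le1-\varepsilon,\\ \infty&\text{if }\ \Delta\tau\kappa^2\ge1+\varepsilon.\end{cases}$$

The threshold combines two effects, and each is asymptotically sharp. About $4\kappa\tau$ coordinates can enter before the support is found. After that, a decoy can enter only if $\Delta\kappa|W_t|\ge4$.

## 4 Analysis

### 4.1 A budget for expansions

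Let $U_t=S\setminus W_t$ be the part of the support that is still missing, and define
$$\ell_t=\|x^*_{U_t}\|_1,\qquad Z_t=F(x^t)-F^*+\frac\mu2\|x^*_{U_t}\|^2,\qquad \gamma_t=\max_iQ_i(x^t).$$
When $U_t\ne\emptyset$, put $\Phi_t=\ell_t^2/Z_t$ and $\sigma_t=\gamma_t\ell_t/Z_t$. Otherwise put $\Phi_t=\sigma_t=0$.

**Lemma 3.** *For either algorithm, $\Phi_t-2|U_t|/\mu$ is nondecreasing, and it grows by at least $\sigma_t^2/(2L)$ at an expansion. Consequently,*
$$\sum_{\text{expansions }t}\sigma_t^2<4\kappa\tau .$$

The lemma charges at most $2/\mu$ to each support coordinate, whatever its magnitude. This is why no logarithm appears below.

### 4.2 Working-set bounds without a margin

**Theorem 4.** *Under the assumptions of Section 3, the following hold in every dimension.*

*(a) $|W^\sharp|<4\kappa\tau$.*

*(b) If $\Delta\le1/(5\tau\kappa^2)$, then $|W_\Delta|<(4\kappa+1)\tau$.*

*(c) If $\varepsilon\in(0,1)$, $\kappa\ge500/\varepsilon^4$ and $\Delta\le(1-\varepsilon)/(\tau\kappa^2)$, then $|W_\Delta|\le(4+2\varepsilon)\kappa\tau$.*

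The proof uses strong convexity only on coordinate subspaces whose dimension exceeds the stated bound by at most $\tau+1$. For convex $f$, it is therefore enough that μ be a restricted strong convexity constant of that order.

Fang et al. (2020, Theorem 8) prove a linear rate governed by $\Delta\mu/(|W_\Delta|L)$. Parts (b) and (c) make that rate explicit and independent of $d$.

### 4.3 The constant 4 is optimal

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $N_0,\Delta_0,\lambda_0>0$ with the following property. For all $\tau,\kappa\ge N_0$ and $\lambda\in[0,\lambda_0]$, there is a problem*
$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda\|x\|_1$$
*in dimension $d\ge(4-\varepsilon)\kappa\tau$ such that:*

- *$A$ has unit columns and $A^TA\succeq I/\kappa$;*
- *the solution has τ nonzeros, and every decoy has margin λ;*
- *$W^\sharp=[d]$, and $W_\Delta=[d]$ for every $\Delta\le\Delta_0$.*

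Taking $\lambda=0$ shows that OMP can need $(4-o(1))\kappa\tau$ steps. The theorem follows from a construction that tolerates small errors in the scores. We need that tolerance again in Section 5.

**Proposition 6.** *For every $\varepsilon\in(0,1)$ there are $N_0,\Delta_0,\zeta>0$ such that, for all $\tau,\kappa\ge N_0$, the following objects exist:*

- *an index set $C$ with $|C|\ge(4-\varepsilon)\kappa\tau$;*
- *a matrix $H\succeq I/\kappa$, indexed by $C$, with unit diagonal;*
- *a vector $x^\circ\in\mathbb R^C$ with exactly τ nonzeros, and a nonempty set $T\subseteq\operatorname{supp}(x^\circ)$.*

*They have the following property. Suppose that a problem whose coordinates include $C$ satisfies, for all $x$,*
$$\Big|Q_i(x)-\big|[H(x^\circ-x_C)]_i\big|\Big|\le\zeta\quad(i\in C),\qquad Q_i(x)\le\zeta\quad(i\notin C,\ x_i=0).\tag{1}$$
*Then the totally corrective algorithm, and Δ-GCD with $\Delta\le\Delta_0$, select no coordinate outside $C\setminus T$ until they have selected all of $C\setminus T$. The same holds with $(H,x^\circ)$ replaced by $(cH,x^\circ/c)$ for any $c>0$.*

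In the construction, small blocks of support coordinates alternate with blocks of decoys that are about $4\kappa$ times larger. Selecting a support block lowers the objective very little, because that block is tied to the next block of decoys. Nearly all of the decrease comes from selecting the decoys one at a time.

## 5 Limits of the selection rule

Theorem 4(c) cannot be extended beyond $\Delta=1/(\tau\kappa^2)$, even with a much weaker bound on $|W_\Delta|$.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $\tau,\kappa\ge N_0$, let $(1+\varepsilon)/(\tau\kappa^2)\le\Delta\le1$, and let $d\ge4\kappa\tau$. Then there are $\lambda>0$ and a function $f$ on $\mathbb R^d$, with $L_i=1$ for all $i$ and $\mu=1/\kappa$, such that for $g=\lambda\|\cdot\|_1$:*

- *the solution has τ nonzeros, and every decoy has margin λ;*
- *$W_\Delta=[d]$.*

The example first uses Proposition 6 to place $n\approx4/(\Delta\kappa)$ coordinates in the working set. Near the solution, the loss has low curvature in these coordinates, so their errors shrink slowly and together. A decoy that responds to their average can then have a score about $\sqrt{n\kappa}/2$ times theirs, which is enough to enter. The example repeats this with a fresh decoy at each of a sequence of scales.

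The function $f$ is not quadratic, and λ is exponentially small in $d$. The theorem thus excludes bounds in terms of τ and κ alone. It is consistent with bounds that involve the margin.

## 6 Conclusions

On strongly convex problems with large τ and κ, the Δ-GS-s rule screens independently of the dimension and the margin when Δ is below $1/(\tau\kappa^2)$ by a fixed factor. It can fail to screen at all when Δ is above this value by a fixed factor. In the first regime its worst-case working set is asymptotically that of the totally corrective algorithm, namely $4\kappa\tau$.

Theorem 7 does not cover quadratic losses, so the threshold for the LASSO could be larger. The behavior at $\Delta\tau\kappa^2=1+o(1)$ and the best constant for small κ also remain open.

# Supplement

## A Preliminaries

Throughout, $e=x-x^*$ denotes the error and $e_i$ its entries.

**Selection.** At an expansion, the entering coordinate has score $\gamma_t$, and
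$$Q_i(x^t)\le\sqrt\Delta\,\gamma_t\qquad(i\in W_t).\tag{2}$$
For the totally corrective algorithm, (2) holds with $\Delta=0$. At any other iteration of Δ-GCD, the selected coordinate has the largest score in $W_t$, and that score is at least $\sqrt\Delta\,\gamma_t$.

**Strong convexity.** Choose $\xi\in\partial F(x)$ with $|\xi_i|=Q_i(x)$ for every $i$. Then
$$\frac\mu2\|e\|^2\le F(x)-F^*\le\langle\xi,e\rangle-\frac\mu2\|e\|^2\le\frac{\|\xi\|^2}{2\mu}.\tag{3}$$

**Descent.** A proximal step does not increase $F$. By convexity, neither does its truncation at zero. Call a step *full* unless it turns a nonzero entry into zero. A full step has length $Q_i/L_i$ and lowers $F$ by at least $Q_i^2/(2L)$. In particular, an expansion of either algorithm lowers $F$ by at least $\gamma_t^2/(2L)$.

Since $x^0=0$, at least half of the first $t$ steps are full (Karimireddy et al., 2019). By (3), each full step of Δ-GCD multiplies $F-F^*$ by at most $1-\Delta\mu/(dL)$. Hence $x^t\to x^*$, and every coordinate of $S$ is eventually selected.

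**Planting a solution.** Let $f_0$ be strongly convex and minimized at $x^*$. Set
$$f(x)=f_0(x)-\lambda\langle\operatorname{sign}(x^*),x\rangle,\qquad g=\lambda\|\cdot\|_1.\tag{4}$$
Then $x^*$ minimizes $F$, every decoy has margin λ, and
$$\big|Q_i(x)-|\nabla_if_0(x)|\big|\le2\lambda.\tag{5}$$
If $L_i=1$, an update moves $x_i$ to a point between $x_i$ and a number within $2\lambda$ of $x_i-\nabla_if_0(x)$.

## B Proof of Lemma 3

For every $s\ge0$ we have $\Phi_t\ge2s\ell_t-s^2Z_t$. If $U_t\neq\emptyset$, equality holds at $s=\ell_t/Z_t$.

An iteration that is not an expansion leaves $U_t$ unchanged and does not increase $Z_t$, so it does not decrease $\Phi_t$. If $U_t=\emptyset$, there is nothing to prove.

Now let coordinate $j$ enter while $U_t\ne\emptyset$. Then
$$\ell_{t+1}=\ell_t-|x_j^*|,\qquad Z_{t+1}\le Z_t-\frac{\gamma_t^2}{2L}-\frac\mu2|x_j^*|^2.$$
With $s=\ell_t/Z_t$, this gives
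$$\Phi_{t+1}\ge2s\ell_{t+1}-s^2Z_{t+1}\ge\Phi_t+\frac{\sigma_t^2}{2L}-2s|x_j^*|+\frac\mu2s^2|x_j^*|^2 .$$
The last two terms vanish if $j\notin S$, and their sum is at least $-2/\mu$ if $j\in S$. This proves the first claim.

By (3), $Z_t\ge\mu\|x^*_{U_t}\|^2$, so $\Phi_t\le|U_t|/\mu$. Thus $\Phi_t-2|U_t|/\mu$ is never positive, and its initial value exceeds $-2\tau/\mu$. Summing the increments proves the second claim. ∎

## C Proof of Theorem 4

**Part (a).** The totally corrective algorithm stops once $U_t=\emptyset$. Before that, ξ vanishes on $W_t$, and (3) gives $Z_t\le\gamma_t\ell_t$. Hence $\sigma_t\ge1$ at every step, and Lemma 3 applies.

**Two inequalities for decoys.** Suppose that Δ-GCD admits a decoy $j$ at iteration $t$. We drop the index $t$ and put $\theta=\Delta\kappa|W|$.

The function $h=f-\frac\mu2\|\cdot\|^2$ is convex and coordinatewise $L$-smooth. For any $u$, the function $h-\langle\nabla h(u),\cdot\rangle$ is minimized at $u$. Taking one coordinate step on it from a point $v$ shows that
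$$h(v)\ge h(u)+\langle\nabla h(u),v-u\rangle+\frac1{2L}\big(\nabla_jh(v)-\nabla_jh(u)\big)^2.$$
Since $x_j=x_j^*=0$ and $-\nabla_jf(x^*)\in\partial g_j(0)$, we have $\gamma\le|\nabla_jh(x)-\nabla_jh(x^*)|$. Applying the last display to $x$ and $x^*$ in both orders strengthens (3) to
$$\frac\mu2\|e\|^2+\frac{\gamma^2}{2L}\le F(x)-F^*\le\langle\xi,e\rangle-\frac\mu2\|e\|^2-\frac{\gamma^2}{2L}.$$
By (2),
$$\langle\xi,e\rangle\le\gamma\ell+\gamma\sqrt{\Delta|W|}\,\|e_W\|,\qquad\|e\|^2=\|x_U^*\|^2+\|e_W\|^2.$$
We maximize over $\|e_W\|$, first in the upper bound alone and then in the inequality between the two outer expressions. This yields
$$Z\le\gamma\ell+\frac{\theta-1}{2L}\gamma^2,\qquad\Big(1-\frac\theta4\Big)\gamma\le L\ell.\tag{6}$$
In particular, $U\ne\emptyset$ whenever $\theta<4$.

**Part (b).** While $|W|\le5\kappa\tau$ we have $\theta\le1$, so $\sigma\ge1$ whenever a decoy enters. By Lemma 3, fewer than $4\kappa\tau$ decoys enter during this period. After each expansion in this period we therefore have $|W|<(4\kappa+1)\tau\le5\kappa\tau$, and the claim follows by induction.

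**Part (c).** Consider the expansions made while $|W|\le(4+2\varepsilon)\kappa\tau$. For these, $\theta\le4-2\varepsilon$. When a decoy enters, (6) gives $\gamma\le2L\ell/\varepsilon$ and then $Z\le(1+3/\varepsilon)\gamma\ell$. Hence $\sigma\ge\varepsilon/4$. Multiplying the first inequality in (6) by $\ell^2/Z^2$ also gives
$$\Phi\le\sigma\Phi+\frac{3\sigma^2}{2L}.$$

Call the entry of a decoy *poor* if $\sigma<1-\varepsilon/10$. A poor entry requires $\Phi\le15/(L\varepsilon)$, and it raises Φ by at least $\varepsilon^2/(32L)$. As long as $U$ is unchanged, Φ does not decrease. So at most $480/\varepsilon^3+1$ poor entries occur for each of the τ nonempty values of $U$.

By Lemma 3, the other entries of decoys number at most $4\kappa\tau(1-\varepsilon/10)^{-2}\le(4+\varepsilon)\kappa\tau$. Adding the τ support coordinates, the total is at most
$$(4+\varepsilon)\kappa\tau+482\,\tau/\varepsilon^3\le(4+2\varepsilon)\kappa\tau.$$
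The claim follows by induction, as in part (b). ∎

## D Proof of Proposition 6

**Parameters.** Choose $q\in[\frac12,1)$ close to 1, and put $k_0=\lceil(1+q)/(1-q)\rceil$. Then choose a large integer $K$, and finally $\alpha<1$ close to 1, so that
$$\alpha^{4K+3}(1+q)^2\frac K{K+k_0}>4-\varepsilon.\tag{7}$$
In this section, constants in $O(\cdot)$ depend only on $q$, $K$ and α. Put
$$w=\Big\lfloor\frac\tau{K+k_0}\Big\rfloor,\qquad m=\big\lfloor\alpha^{4K+3}(1+q)^2\kappa w\big\rfloor .$$
For large τ and κ we have $m\ge w\ge2$.

Partition $C$ into consecutive blocks
$$(B_1,\dots,B_{2K+1})=(T_1,D_1,\dots,T_K,D_K,T_{K+1}),$$
where $|T_k|=w$ and $|D_k|=m$ for $k\le K$, and $|T_{K+1}|=\tau-Kw\ge k_0w$. Let $T=T_{K+1}$. By (7), $|C|\ge Km\ge(4-\varepsilon)\kappa\tau$ for large τ.

**Prescribed residuals.** For $z\in\mathbb R^C$, let $u_k$ and $v_k$ be the sums of its entries over $T_k$ and $D_k$. Define
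$$\Lambda_{K+1}=u_{K+1},\qquad\Lambda_k=\Lambda_{k+1}+u_k+\frac{v_k}{1+q}.$$
Define block-constant vectors $\tilde p_b$ by
$$\langle\tilde p_{2k-1},z\rangle=q^k\Lambda_k,\qquad\langle\tilde p_{2k},z\rangle=q^{k-1}(v_k+\Lambda_{k+1}),\qquad\tilde p_{2K+2}=0.$$
The vector $\tilde p_b$ vanishes on the blocks before $B_b$. Its largest absolute entry, denoted $\tilde a_b$, is attained on $B_b$. We have $\tilde a_{2k-1}=q^k$ and $\tilde a_{2k}=q^{k-1}$.

Let
$$Y_k=\frac m{1-q^2}+2w(K+1-k).$$
Let $\tilde x$ be the block-constant vector that vanishes on every $D_k$ and has $\Lambda_k=q^kY_k$ for all $k$. It is positive on every $T_k$, so it has exactly τ nonzeros. The numbers $\beta_b=\langle\tilde p_b-\tilde p_{b+1},\tilde x\rangle$ are
$$\beta_{2k-1}=2wq^{2k},\qquad\beta_{2k}=q^{2k}(1-q^2)Y_{k+1}\quad(k\le K),\qquad\beta_{2K+1}=q^{2K+2}Y_{K+1}.$$
Since $q\ge\frac12$, they satisfy $\beta_b\ge|B_b|\,\tilde a_b\tilde a_{b+1}$ for $b\le2K$. Also $1/\beta_b=O(1/w)$ for all $b$.

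**A lower bound on the quadratic form.** Let $\mathcal Q(z)=\sum_b\langle\tilde p_b-\tilde p_{b+1},z\rangle^2/\beta_b$. Put
$$\phi_k=\Lambda_k-\frac{v_k+\Lambda_{k+1}}q,\qquad\chi_k=\frac{v_k+\Lambda_{k+1}}q-q\Lambda_{k+1}.$$
Then
$$\mathcal Q(z)=\sum_{k\le K}\Big[\frac{\phi_k^2}{2w}+\frac{\chi_k^2}{(1-q^2)Y_{k+1}}\Big]+\frac{(1-q^2)u_{K+1}^2}m,$$
and direct substitution gives
$$u_k=\phi_k+\frac{\chi_k}{1+q},\qquad\Lambda_k=q\Lambda_{k+1}+\phi_k+\chi_k,\qquad v_k=q\chi_k-(1-q^2)\Lambda_{k+1}.\tag{8}$$

For block-constant $z$,
$$\|z\|^2=\sum_{k\le K}\frac{u_k^2}w+\frac{u_{K+1}^2}{|T|}+\sum_{k\le K}\frac{v_k^2}m.$$
We bound the three parts in turn.

- We have $(1-q^2)Y_{k+1}\le m+2Kw$. By the first identity in (8) and Cauchy–Schwarz, $u_k^2/w$ is at most $\frac m{(1+q)^2w}+O(1)$ times the $k$th bracket of $\mathcal Q$.
- Since $|T|\ge k_0w$, the middle part is at most $\frac m{(1+q)^2w}$ times the last term of $\mathcal Q$.
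- By the other two identities, each $v_k$ is a combination of the $\phi$'s, the $\chi$'s and $u_{K+1}$ with $O(1)$ coefficients. The square of each of these is $O(m\mathcal Q)$, so the last part is $O(\mathcal Q)$.

Therefore, for block-constant $z$,
$$\|z\|^2\le\big(\alpha^{4K+3}\kappa+O(1)\big)\mathcal Q(z).\tag{9}$$

**The matrix.** To separate ties, let Γ be the diagonal matrix that equals $\alpha^b$ on $B_b$. Put $p_b=\Gamma\tilde p_b$, $a_b=\alpha^b\tilde a_b$ and $x^\circ=\Gamma^{-1}\tilde x$. Then $\beta_b=\langle p_b-p_{b+1},x^\circ\rangle$, and for $b\le2K$,
$$|p_b|\le\alpha a_b\ \text{ on the blocks after }B_b,\qquad|B_b|\,a_ba_{b+1}\le\alpha\beta_b.\tag{10}$$

Let $I_b$ be the coordinate projection onto $B_b$, and let $P_b$ be the orthogonal projection onto the indicator vector of $B_b$. Define
$$H=\sum_bc_b(I_b-P_b)+\sum_b\frac{(p_b-p_{b+1})(p_b-p_{b+1})^T}{\beta_b}.$$
The diagonal entries of the second sum are $O(1/w)$ and are constant on each block. We can thus choose $c_b\ge1$ so that all diagonal entries of $H$ equal one number $L_0=1+O(1/w)$.

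On vectors with zero block sums, $H\succeq I$. The orthogonal complement of these vectors is the space of block-constant vectors, which is invariant under $H$. On it, $z^THz=\mathcal Q(\Gamma z)$ and $\|\Gamma z\|^2\ge\alpha^{4K+2}\|z\|^2$. By (9), the smallest eigenvalue of $H$ is at least $1/(\alpha\kappa+O(1))$, which exceeds $L_0/\kappa$ for large τ and κ.

The argument below uses nothing about $x$ except its support. It is therefore unaffected by replacing $(H,x^\circ)$ with $(cH,x^\circ/c)$. Taking $c=1/L_0$ at the end gives the unit diagonal.

**The blocks fill in order.** Suppose that, at an expansion, $W$ consists of $B_1,\dots,B_{b-1}$ and a fraction $\vartheta\in[0,1)$ of $B_b$, where $b\le2K$. We show that the entering coordinate lies in $B_b$. The proposition then follows by induction.

Put $r=H(x^\circ-x_C)$ and $\rho=\max_{i\in W}|r_i|$. Let
$$s_k=\langle p_k-p_{k+1},x^\circ-x_C\rangle/\beta_k,$$
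and let $\bar x$ be the mean of $x$ on $B_b$. Since $x$ is supported on $W$, we have $s_k=1$ for $k>b$, and $1-s_b=a_b|B_b|\bar x/\beta_b$.

Let $\bar r$ be obtained by averaging $r$ over each block. Then
$$\bar r=\sum_{k<b}s_k(p_k-p_{k+1})+s_bp_b+(1-s_b)p_{b+1}.$$
On $B_1,\dots,B_{b-1}$ we have $|\bar r|\le\rho$. These conditions form a triangular system in $s_1,\dots,s_{b-1}$ with diagonal entries $a_k$, and its coefficients do not depend on the block sizes. Hence $s_k=O(\rho)$ for $k<b$.

All unselected coordinates of $B_b$ have the same residual $R=\bar r|_{B_b}+c_b\bar x$. Moreover, $\bar r|_{B_b}$ equals both $s_ba_b+O(\rho)$ and $(1-\vartheta)R+O(\rho)$. It follows that
$$s_ba_b=(1-\vartheta)R+O(\rho),\qquad c_b\bar x=\vartheta R+O(\rho).$$
By (10), $|1-s_b|\,a_{b+1}\le\alpha c_b|\bar x|$. On the blocks after $B_b$ we have $r=\bar r$, so there
$$|r_i|\le\alpha|s_b|a_b+|1-s_b|a_{b+1}+O(\rho)\le\alpha|R|+O(\rho).\tag{11}$$
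The same estimates give
$$1\le|s_b|+|1-s_b|=O(|R|+\rho).\tag{12}$$

Suppose that the entering coordinate, whose score is γ, lies outside $B_b$. By (1) and (2), $|R|\le\gamma+\zeta$ and $\rho\le\sqrt{\Delta_0}\,\gamma+\zeta$. By (1) and (11),
$$\gamma\le\alpha\gamma+O\big(\sqrt{\Delta_0}\,\gamma+\zeta\big).$$
For small $\Delta_0$ this forces $\gamma=O(\zeta)$. Then (12) reads $1=O(\zeta)$, which is false for small ζ. ∎

## E Proof of Theorem 5

Take $H$ and $x^\circ$ from Proposition 6, and let $\lambda_0=\zeta/2$. Apply (4) with $x^*=x^\circ$ and $f_0=\frac12e^THe$. Since $H$ is positive definite, $f$ equals $\frac12\|Ax-y\|^2$ up to a constant, for $A=H^{1/2}$ and a suitable $y$. By (5), condition (1) holds.

Both algorithms eventually select all of $S$, and in particular all of $T$. By Proposition 6, they select all of $C\setminus T$ first. ∎

## F Proof of Theorem 7

Put
$$\mu=\frac1\kappa,\qquad\omega=\frac\varepsilon{100},\qquad n=\Big\lceil\frac{4+\varepsilon}{\Delta\kappa}\Big\rceil .$$
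For large κ we have $\mu\le\omega^2/2$ and $\Delta n\le2$. The hypothesis on Δ gives $n\le(4-1.5\varepsilon)\kappa\tau+1$.

**The core.** Apply Proposition 6 with accuracy $\varepsilon/2$, sparsity $\tau-1$ and condition number $(1-2\omega)\kappa$, and rescale with $c=1-2\omega$. This gives $H\succeq\mu I$ with diagonal $1-2\omega$. For large τ we have $|C|\ge n$. Theorem 4(a), applied to the example of Appendix E, gives $|C|<4\kappa(\tau-1)$.

We use this core if $\Delta\le\Delta_0$. If $\Delta>\Delta_0$, then $n=1$ for large κ, and we instead take $|C|=\tau-1$, $H=\mu I$ and $x^\circ=\mathbf 1$.

In both cases, put $B=H-\mu I$ and fix a set $I\subseteq C$ with $|I|=n$. Let $\bar e$ be the mean of $e$ over $I$.

**The function.** Add a coordinate labelled 0 and decoys labelled $1,\dots,J$, all distinct from $C$, so that the dimension is $d$. The solution will be
$$x_C^*=x^\circ,\qquad x_0^*=-\eta,\qquad x_j^*=0\quad(1\le j\le J),$$
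with $\eta>0$ chosen below. It has τ nonzeros. Set
$$\beta=\frac1{10\sqrt n},\qquad a=\sqrt{\mu n},\qquad z_j=\frac{\beta\eta}2\Big(\frac\omega2\Big)^{j-1},\qquad\lambda=\frac{\omega\mu z_J}8.$$

Let $\psi$ and $\psi_j$ be the convex functions that vanish on $(-\infty,0]$ and have derivatives
$$\psi'(s)=100\mu\min\{s_+,\beta\eta\},\qquad\psi_j'(s)=\min\{(1-\mu)s_+,\ az_j\}.$$
With $\varrho=\zeta/2$, define
$$f_0=\frac\mu2\|e\|^2+\frac12\big(\|B^{1/2}e_C\|-\varrho\big)_+^2+\sum_{i\in I}\psi(\beta e_0-e_i)+h(e),\tag{13}$$
where
$$h(e)=\min_{z\in\mathbb R}\Big\{\frac{\omega n}2(\bar e-z)^2+\sum_{j=1}^J\psi_j\big(a(z-\omega z_j)-e_j\big)\Big\}.$$
Every term is convex, is nonnegative, and vanishes at $e=0$. So $f_0$ is μ-strongly convex and minimized at $x^*$. Define $f$ and $g$ by (4).

Fixing the minimizer $z$ in the definition of $h$ gives a quadratic upper bound on $h$ along each coordinate. Since $h$ is convex, it is differentiable, with coordinate constants $\omega/n$ on $I$ and $1-\mu$ on the new decoys. The second term of (13) is half the squared distance from $B^{1/2}e_C$ to a ball, so its coordinate constants are at most $B_{ii}$. The coordinate constants of $f_0$ are therefore at most:

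- $1-2\omega+100\mu+\omega\le1$ on $C$, for large κ;
- $\mu+100\mu n\beta^2=2\mu$ on coordinate 0;
- $1$ on the new decoys.

Thus $L_i=1$ is valid for all $i$.

At the minimizer $z$, write $\pi_j=\psi_j'(a(z-\omega z_j)-e_j)\in[0,az_j]$ and $\Pi=\sum_j\pi_j$. Then
$$\nabla_ih=\frac{a\Pi}n=\omega(\bar e-z)\quad(i\in I),\qquad\nabla_jh=-\pi_j\quad(1\le j\le J).\tag{14}$$
In particular, $0\le a\Pi/n\le2\mu z_1$. Since $x_j-\nabla_jf=(1-\mu)x_j+\pi_j$, the new decoys stay nonnegative throughout the run.

**Step 1: the core enters first.** The gradient of the second term of (13) differs from $Be_C$ by at most ϱ in each entry. The gradients of the last two terms tend to zero uniformly as $\eta\to0$, and so does λ. Hence (1) holds for small η.

Let $t_0$ be the iteration at which coordinate 0 is first selected. At that time $e_0=\eta$, so
$$\gamma_{t_0}=Q_0\le\mu\eta+100\mu n\beta^2\eta+2\lambda\le2.1\mu\eta.$$
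By (3) and descent, $\|e\|\le2.1\sqrt d\,\eta$ at all times $t\ge t_0$. Choose η so small that, on this ball, $\|B^{1/2}e_C\|\le\varrho$ and $x_i\neq0$ for all $i\in\operatorname{supp}(x^\circ)$.

Then $\operatorname{supp}(x^\circ)\subseteq W_{t_0}$. Together with Proposition 6 in the case $\Delta\le\Delta_0$, this gives $C\subseteq W_{t_0}$. Moreover, for all $t\ge t_0$ and $i\in I$,
$$G_i:=\nabla_if_0=\mu e_i-\psi'(\beta e_0-e_i)+\frac{a\Pi}n.\tag{15}$$

**Step 2: the errors on $I$ are positive at time $t_0$.** By (2) and $\Delta n\le2$, each $i\in I$ has
$$Q_i\le2.1\sqrt{2/n}\,\mu\eta<30\mu\beta\eta.$$
If $e_i\le z_1=\beta\eta/2$, then (15) gives $G_i\le3\mu z_1-50\mu\beta\eta$. By (5), this would imply $Q_i\ge48\mu\beta\eta$. Hence $\min_Ie_i>z_1$ at time $t_0$.

**Step 3: every new decoy enters.** Fix $j\in\{1,\dots,J\}$. Since $e\to0$, there is a first iteration $t\ge t_0$ whose update takes $\min_Ie_i$ below $z_j$. Let $i\in I$ be the coordinate that it updates. All quantities below are evaluated just before this update, when every error on $I$ is at least $z_j$.

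Because $e_i$ decreases, $G_i>-2\lambda$. Because $i$ has the largest score in $W_t\supseteq I$, inequality (5) gives $G_{i'}\le G_i+8\lambda$ for all $i'\in I$. The right side of (15) increases in $e_i$ with slope at least μ when $e_0$ and Π are held fixed. Therefore $e_{i'}\le e_i+8\lambda/\mu$ for all $i'\in I$, and
$$\bar e\le(1+\omega)e_i.$$

If $\Pi>0$, then $z>0$, because the new decoys are nonnegative. So (14) gives $a\Pi/n\le\omega\bar e$ in every case. The update thus lowers $e_i$ by at most
$$\mu e_i+\omega\bar e+2\lambda\le2\omega e_i.$$
As the new value is below $z_j$, we conclude that
$$e_i\le(1+3\omega)z_j,\qquad z\le\bar e\le2z_j.$$

For $j'<j$ we have $\omega z_{j'}\ge2z_j\ge z$, so $\pi_{j'}=0$. Hence $\Pi\le(1+\omega)az_j$, and $a\Pi/n\le(1+\omega)\mu z_j$. By (5) and (15),
$$Q_i\le(2+5\omega)\mu z_j.\tag{16}$$
By (14) and $\mu\le\omega^2/2$,
$$z\ge z_j-(1+\omega)\mu z_j/\omega\ge(1-\omega)z_j.$$

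Suppose that $j\notin W_t$, so that $e_j=0$. Then $\pi_j\ge(1-\mu)(1-2\omega)az_j\ge(1-3\omega)az_j$, and so
$$Q_j\ge(1-4\omega)az_j.\tag{17}$$
Combining (16) and (17),
$$\frac{Q_i^2}{Q_j^2}\le\Big(\frac{2+5\omega}{1-4\omega}\Big)^2\frac1{\kappa n}\le\frac{(2+14\omega)^2}{\kappa n}<\frac{4+\varepsilon}{\kappa n}\le\Delta.$$
But the rule selects a coordinate $i\in W_t$ only when $Q_i^2\ge\Delta\gamma_t^2\ge\Delta Q_j^2$. This contradiction shows that $j\in W_t$.

The core, coordinate 0 and all $J$ new decoys are therefore selected, and $W_\Delta=[d]$. ∎
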